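# The Continuous Dynamic Robbins–Monro Problem with Limited Memory

Claude

*Autonomous unpublished manuscript*

The moving root of an unknown linear regression function in $\mathbb R^l$ is tracked in white noise, under a speed bound, by an arbitrary procedure that keeps $o(l^2)$ bits, $l\to\infty$. For normal Jacobians with spectrum near a given compact set, tracking is shown to be possible exactly when that set does not surround the origin. For Jacobians $\gamma U-I$, with $U$ random orthogonal and $\gamma<1$, the asymptotic minimax mean square response is found explicitly. The scalar-gain Robbins–Monro procedure comes within 12% of it, while memory of order $l^2$ improves it by a factor that is unbounded as $\gamma\to1$.

**1.** Let the root of a regression function move in time, the function being observable, with errors, at one point at a time. Dupač [5] proved the asymptotic normality of a continuous Robbins–Monro procedure for this problem. His procedure has a scalar gain and remembers only its current position. In return, the Jacobian $B$ must be stable, and the accuracy depends on $B$. The usual remedy is a matrix gain built from an estimate of $B$ (for a fixed root, see Wei [16]), which takes $l^2$ numbers in dimension $l$. We ask which of these limitations are forced on *every* procedure that cannot store $B$. For linear regression in high dimension, we find the spectral condition that replaces stability when $B$ is normal. For a family of random Jacobians crossing the stability boundary, we find the exact minimax risk.

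Recent optimality results for tracking, such as [7], give the order of the risk and do not restrict memory. Exact risks are available when $B$ is known [4], [12]. The memory bounds of [9], [11], [14] concern the number of samples or queries needed for a fixed regression or convex problem. Closest to our Theorem 1 is a theorem of Dereziński, Epperly and Meyer [2]: solving one orthogonal system requires at least $l/2$ products with its matrix. Our spectral condition is the one familiar from polynomial iterations [3]. Counting products cannot settle the present problem, since a continuous procedure may visit any number of points and runs forever.

**2.** We write $|\cdot|$ for the Euclidean and operator norms, $\|\cdot\|$ for the Hilbert–Schmidt norm, $\|\cdot\|_1$ for the trace norm, $^*$ for the adjoint, and $\mu$ for the Haar probability on $O(l)$. The setting is as follows.

(i) $R(t,x)=B(x-\theta(t))=Bx+g(t)$, $x\in\mathbb R^l$, where $B$ is an unknown invertible matrix from a given family $\mathcal M$.

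(ii) The trend $g$ is unknown and nonrandom, with $|g(t)|\le\rho\sqrt l$ and $|g(t)-g(s)|\le v\sqrt l\,|t-s|$. The numbers $\rho,v>0$ are given and do not depend on $l$.

(iii) A procedure chooses $X(t)$ and observes
$$dY(t)=R(t,X(t))\,dt+dW(t),$$
where $W$ is a standard Wiener process in $\mathbb R^l$. We admit the procedures for which this equation always has a weak solution with $X$ locally square integrable.

(iv) The procedure *has $S$ bits*: at each integer time $j$ it retains only one of $2^S$ states. On $[j,j+1)$, $X$ is a nonanticipating functional of $j$, this state, $Y(\cdot)-Y(j)$ and fresh independent randomization. The next state is a function of the same data. Nothing is restricted between integer times.

(v) The minimax risk is
$$\mathcal R_l(S)=\inf_X\ \limsup_{t\to\infty}\ \sup_{B\in\mathcal M,\;g}\ \frac1{lt}\,E\int_0^t|R(s,X(s))|^2ds,$$
the infimum being over procedures with $S$ bits. When $B$ is random, the supremum over $B$ is replaced by the expectation.

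**Theorem 1.** *Assume (i)–(v). Let $\Lambda\subset\mathbb C\setminus\{0\}$ be compact and symmetric about the real axis, and let $0<\delta<\operatorname{dist}(0,\Lambda)$. Let $\mathcal M$ consist of the real normal matrices with all eigenvalues within distance $\delta$ of $\Lambda$.*

*(a) If $\Lambda$ does not separate $0$ from $\infty$ and $\delta$ is small enough, then*
$$\mathcal R_l(S)\le K_1v^{2/3}\quad\text{for all } l \text{ and all } S\ge K_2l .$$
*Here $K_1$ depends only on $\Lambda$, and $K_2$ on $\Lambda,v,\rho$.*

*(b) If $\Lambda$ separates $0$ from $\infty$ and $S_l=o(l^2)$, then for all $\delta,v,\rho$,*
$$\lim_{l\to\infty}\mathcal R_l(S_l)=\rho^2,$$
*which is the risk of the procedure $X\equiv0$.*

The next result concerns a specific family:

(vi) $B=\gamma U-I$, where $\gamma>0$ is known and $U$ has the distribution $\mu$.

For $0<\gamma<1$ put
$$\kappa(\gamma)=\frac1\pi\left(\frac{\arcsin\gamma}{\gamma\sqrt{1-\gamma^2}}-\frac13\right),\qquad \kappa(0)=\frac2{3\pi}.$$
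We write $\mathcal R_l\Rightarrow c$ if both $\liminf_l\mathcal R_l$ and $\limsup_l\mathcal R_l$ tend to $c$ as $\rho\to\infty$.

**Theorem 2.** *Assume (i)–(vi), $S_l/l\to\infty$ and $S_l=o(l^2)$. Then*
$$\mathcal R_l(S_l)\Rightarrow\begin{cases}3\,(\kappa(\gamma)\,v)^{2/3},&\gamma<1,\\ +\infty,&\gamma>1.\end{cases}$$
*For $\gamma<1$, the limiting risk of the Robbins–Monro procedure $dX=a\,dY$, with a suitable constant $a$, exceeds this value by a factor of at most $(3\pi/8)^{2/3}<1.12$. The factor tends to $1$ as $\gamma\to1$.*

**Theorem 3.** *Assume (i)–(v), with $B$ random or not, and with $|B|,|B^{-1}|\le L$ for a given $L$. If $S_l/l^2\to\infty$, then*
$$\mathcal R_l(S_l)\Rightarrow3\,(\kappa(0)\,v)^{2/3}=(12v^2/\pi^2)^{1/3}.$$

**Remark.** To come within any fixed distance of the finite limits, $O(l)$ bits suffice in Theorem 2 and $O(l^2)$ bits in Theorem 3.

For $\gamma<1$, the matrices (vi) satisfy conditions (iv) and (xiii) of [5], with $C=I$ and $\lambda=1-\gamma$. The recursion $dX=a\,dY$ is the procedure of [5] with constant gain and no known trend component. Its risk exceeds that of Theorem 3 by a factor of order $(1-\gamma)^{-1/3}$, the cube root of the condition number. By Theorem 2, no procedure with subquadratic memory avoids this loss.

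The lower bounds hold also for any larger class of regression functions. The upper bounds are proved for linear regression only. In Theorem 1, $|R|$ and $|X-\theta|$ are comparable uniformly in $l$. The constants in Theorems 2 and 3 refer to the response $R$.

**3.** Below, $K$ denotes constants independent of $l$, and $\mathcal D$ is the Kullback–Leibler divergence. We use the likelihood and innovation formulas for Itô processes [8, Chapter 7], and the entropy inequality $E_{\mathbb P}\zeta\le\mathcal D(\mathbb P\|\mathbb Q)+\log E_{\mathbb Q}e^\zeta$.

The lower bounds come from an *auxiliary experiment*. Fix a real polynomial $\varphi$, an integer $T$ and a Lipschitz function $f:[0,T]\to\mathbb R^p$, and put $\Sigma=\int_0^Tff^*dt$. For $l$ running through an infinite set, suppose that:

- $U$ is uniform on a set $\mathcal U\subset O(l)$ with $-\log\mu(\mathcal U)=o(l^2)$, and $B=\varphi(U)$;
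- $g=\Xi f$, where $\Xi$ is an independent standard Gaussian $l\times p$ matrix;
- $X$ is any procedure on $[0,T]$, with unlimited memory, such that $\int_0^T|X|^2dt\le Kl$ surely.

The *cost* is $l^{-1}E\int_0^T|R|^2dt$. We choose positive integers $k=k_l$ and $n$ with
$$k=o(l),\qquad-\log\mu(\mathcal U)=o(kl),\qquad n=kp.\tag{1}$$

**Lemma 1.** *Let $\varphi$ have no zero on the unit circle. Let $f(0)=f(T)=0$, $\sup|f|<\rho$ and $\operatorname{Lip}f<v$. Suppose that the lower limit of the cost is at least $c$ in every auxiliary experiment with these $\varphi,f$. Then for $B=\varphi(U)$, $U\sim\mu$, and $S_l=o(l^2)$, we have $\liminf\mathcal R_l(S_l)\ge c/T$.*

*Proof.* Let $\mathcal E$ be the event that $\Xi f$ satisfies (ii). Its probability tends to $1$, because $|\Xi|/\sqrt l\to1$ in probability. For an arbitrary procedure on $[0,T]$ put
$$c(U)=l^{-1}E\Big[1_{\mathcal E}\int_0^T|R|^2dt\ \Big|\ U\Big].$$
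Fix $0<\eta<c$. We claim that for some $\delta_0>0$, all large $l$ and all procedures,
$$\mu\{U:c(U)\le c-\eta\}\le e^{-\delta_0l^2}.\tag{2}$$

Otherwise, along a subsequence, such sets can serve as $\mathcal U$. Since $|B^{-1}|\le K$, we then have $E1_{\mathcal E}\int|X|^2\le Kl$. Put $X=0$ once $\int|X|^2$ reaches $L_0l$. This raises the cost on $\mathcal E$ by at most $KT\rho^2/L_0$, and makes the cost outside $\mathcal E$ tend to $0$. For large $L_0$ the hypothesis is contradicted, which proves (2).

Now use, on successive intervals of length $T$, independent copies of the trend $1_{\mathcal E}\Xi f$. Every realization satisfies (ii). The state at the beginning of an interval selects one of $2^{S_l}$ procedures. Given $U$, this state is independent of the new trend, noise and randomization. By (2), the expected cost of each interval is at least $(c-\eta)(1-2^{S_l}e^{-\delta_0l^2})$. ∎

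The next lemma says that a procedure cannot find the vectors $U^{-j}g$.

**Lemma 2.** *In every auxiliary experiment, $E\int_0^T|(g,U^jX)|\,dt=o(l)$ for each $j\ge1$.*

*Proof.* Let $m=\max(j,\deg\varphi)$. The matrix $\Xi$ is a uniform orthonormal $p$-frame times an independent $p\times p$ matrix. Independently of $U$, draw a uniform orthonormal $2n$-frame
$$(V,V')=(V_1,\dots,V_k,V_1',\dots,V_k').$$
Perform $k$ runs $X_1,\dots,X_k$ of the experiment with the same $U$. Run $a$ uses the frame $V_a$, and all its other random elements are drawn afresh.

The reflection $O=I-(V-V')(V-V')^*$ interchanges $V$ and $V'$. Put $\tilde U=OU$, so that $V_a^*U=V_a'^*\tilde U$. Let $V_{-a}$ be $(V,V')$ with $V_a$ deleted. For a vector $x$, put $d_i=|(U^i-\tilde U^i)x|$. Since
$$U^i-\tilde U^i=\tilde U(U^{i-1}-\tilde U^{i-1})+(I-O)U^i,$$
we have
$$d_i\le d_{i-1}+2|V_a^*U^ix|+2|V_{-a}^*U^ix|,\qquad |V_a^*U^ix|\le|V_a'^*\tilde U^ix|+d_{i-1}.$$
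By induction,
$$|(\varphi(U)-\varphi(\tilde U))x|^2+|V_a^*U^jx|^2\le K\sum_{i=1}^m\big(|V_a'^*\tilde U^ix|^2+|V_{-a}^*U^ix|^2\big).\tag{3}$$
Given $U$, $V_a$ and run $a$, the frame $V_{-a}$ is uniform in $V_a^\perp$. Hence
$$\sum_aE\int|V_{-a}^*U^iX_a|^2dt\le k\,\frac{2n}{l-p}\,Kl\le Kk^2.\tag{4}$$

For $e\ge0$, stop each run when $\int|X_a|^2$ reaches $el$, or at time $T$ if it does not. Put
$$N(e)=\sum_a\sum_{i=1}^m\int|V_a'^*\tilde U^iX_a|^2dt,$$
with the integrals taken up to these times. Let $\mathbb P_e$ be the joint law of $U$, the frames, the trends and the stopped runs. Let $\mathbb Q_e$ be the corresponding law when $U\sim\mu$ and the runs are driven by $\varphi(\tilde U)$. Girsanov's formula, (3) and (4) give
$$\mathcal D(\mathbb P_e\|\mathbb Q_e)\le-\log\mu(\mathcal U)+Kk^2+K\,EN(e).\tag{5}$$

Under $\mathbb Q_e$, given $\tilde U$, $V$ and the runs, the frame $V'$ is uniform in $V^\perp$. The increment $N(e+h)-N(e)$ is a sum of $n$ nonnegative quadratic forms, one in each column of $V'$, with traces at most $mhl$. Given its predecessors, each column is uniform on the unit sphere of a space of dimension $d\ge l/2$. A coordinate $y_1$ of such a vector satisfies $E\exp(dy_1^2/4)\le\sqrt2$, by comparison with Gaussian moments. Jensen's inequality therefore gives
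$$E_{\mathbb Q_{e+h}}\exp\frac{N(e+h)-N(e)}{8mh}\le2^{n/2}.$$
By the entropy inequality,
$$EN(e+h)-EN(e)\le8mh\,\big[\mathcal D(\mathbb P_{e+h}\|\mathbb Q_{e+h})+n\big].$$
Insert (5) and choose $h$ small, independently of $l$. This yields
$$EN(e+h)\le2EN(e)+K\big(k^2-\log\mu(\mathcal U)\big).$$
A bounded number of steps exhausts the runs, so $EN(\infty)=o(kl)$ by (1). Now (3), (4) and the symmetry of the runs give $E\int|V_1^*U^jX_1|^2dt=o(l)$. The assertion follows from the Schwarz inequality and $E|\Xi|^2\le Kl$. ∎

In the upper bounds we use the following *rounding*. Each procedure constructed below keeps a fixed number $n_0$ of vectors, updated linearly from $Y$ with coefficients bounded in operator norm. We run it on $[0,T]$ and then restart it. At integer times we replace its state $x\in\mathbb R^{n_0l}$ by the nearest point of an $\eta\sqrt l$-net, containing $0$, of the ball of radius $\sqrt l/\eta$. Such a net needs $O(l)$ bits. The error is at most $\eta\sqrt l+|x|1\{|x|>\sqrt l/\eta\}$.

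By Gronwall's inequality, $E|x|^4\le Kl^2$ on $[0,T]$, and perturbations of the state grow by a bounded factor. So for fixed $T$, the change in cost tends to $0$ with $\eta$, uniformly in $l,B,g$. It therefore suffices to estimate the unrounded procedures for large $T$.

**Proof of Theorem 1.** (a) By Runge's theorem and the symmetry of $\Lambda$, there is a real polynomial $\varpi(z)=\sum_{i=0}^mc_iz^i$ with $|1+z\varpi(z)|\le1/4$ on $\Lambda$. For small $\delta$, we get $|I+B\varpi(B)|\le1/2$ on $\mathcal M$.

Work in cycles of $m+1$ steps of length $h=v^{-2/3}$. Let $x$ be the current point, and let $r=Bx+g$ at the start of the cycle. Put $y_{-1}=0$. In step $i=0,\dots,m$, observe at $x+y_{i-1}$, and let $z_i$ be the increment of $Y$ divided by $h$. Put $y_0=z_0$ and $y_i=z_i-z_0$ for $i\ge1$. At the end of the cycle, replace $x$ by $x+\sum c_iy_i$.

We have $z_i=r+By_{i-1}$ up to an error with mean square at most $Kl(v^2h^2+h^{-1})\le Klv^{2/3}$. Up to errors of the same order, $y_i=B^ir$, and the next value of $r$ is $(I+B\varpi(B))r$. Starting from $x=0$, we thus have $E|R|^2\le Kl(4^{-j}\rho^2+v^{2/3})$ throughout cycle $j$, with $K$ depending only on $\Lambda$. Take $T$ large and round.

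(b) Fill in the bounded components of $\mathbb C\setminus\Lambda$, and let $\Omega$ be the component containing $0$ of the interior of the resulting compact set. This domain is bounded, simply connected and symmetric, and $\partial\Omega\subset\Lambda$. The Riemann map $\varphi_0$ of the unit disc onto $\Omega$, with $\varphi_0(0)=0$ and $\varphi_0'(0)>0$, has real coefficients. It sends circles of radius $r$ near $1$ close to $\partial\Omega$. Hence a Taylor polynomial $\varphi$ of $\varphi_0(r\,\cdot)$ satisfies $\varphi(0)=0$ and $\varphi(U)\in\mathcal M$ for all orthogonal $U$.

Since $|R|^2\ge|g|^2+2(g,\varphi(U)X)$, Lemma 2 shows that the cost in an auxiliary experiment is at least $\int|f|^2dt-o(1)$. Apply Lemma 1 with $p=1$, $T$ large, and $f$ a trapezoid of height close to $\rho$. This gives $\liminf\mathcal R_l\ge\rho^2$. The procedure $X\equiv0$ gives the opposite inequality. ∎

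For Theorem 2 we need to compare a Haar matrix with a Gaussian one. We use the following consequence of the logarithmic Sobolev inequality on $SO(d)$, $d\ge3$ (see [10, Chapter 5]). If $\mathbb H$ is the Haar law, $\mathbb P$ is any law and $\zeta$ is Lipschitz for $\|\cdot\|$, then
$$|E_{\mathbb P}\zeta-E_{\mathbb H}\zeta|\le K\operatorname{Lip}(\zeta)\sqrt{\mathcal D(\mathbb P\|\mathbb H)/d}.\tag{6}$$

**Lemma 3.** *For $l\times l$ matrices $F$ and $A\succeq0$, put*
$$q=\tfrac12\big[\operatorname{tr}A-\log\det(I+A)+\operatorname{tr}F(I+A)^{-1}F^*\big].$$
*If $l\ge6$ and $r$ is an integer with $1\le r\le l/2$, then*
$$\log\int e^{\,l\operatorname{tr}U^*F}d\mu(U)\le lq\Big[1+K\Big(\frac rl+\sqrt{\frac qr}+\frac qr\Big)\Big].$$

*Proof.* We may assume $F=\operatorname{diag}(y_i)$ with $y_1\ge\dots\ge y_l\ge0$. Put
$$j(y)=\tfrac12\min_{0<x\le1}\,(x^{-1}-1+\log x+xy^2).$$
The function $x^{-1}+\log x$ is convex on $(0,1]$. Replacing $(I+A)^{-1}$ by its diagonal therefore shows that $\sum j(y_i)\le q$. The derivative $j'(y)$ is the positive root $w$ of $w^2+w/y=1$, so $j'(y)\ge y/(1+y)$. Thus
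$$\tfrac12y^2\le(1+y)j(y),\qquad y_{r+1}\le2\big(\sqrt{q/r}+q/r\big).\tag{7}$$
Also $j(cy)\le c^2j(y)$ for $c\ge1$.

Let $e$ be uniform on the unit sphere of $\mathbb R^d$, $2\le d\le l$, and tilt its law by $\exp(ye_1)$. Integration by parts shows that the tilted mean $w$ of $e_1$ satisfies $(d-1)w\le y(1-w^2)$. So $w\le j'(y/(d-1))$, and integration in $y$ gives
$$\log E\exp(lye_1)\le(d-1)\,j\Big(\frac{ly}{d-1}\Big)\le\frac{l^2}{d-1}\,j(y).\tag{8}$$

Next let $U$ be Haar on $SO(d)$, $d\ge3$, and let $\psi=\operatorname{tr}M^*U$ for a fixed matrix $M$. Let $E_t$ refer to the law tilted by $e^{t\psi}$, $0\le t\le1$. Differentiate along the rotations of the coordinate planes. The second derivatives of $\psi$ sum to $-(d-1)\psi$. The squares of its first derivatives sum to $\|M\|^2-\zeta$, where $\zeta=\operatorname{tr}[(M^*U)^2]$. Integration by parts gives
$$(d-1)E_t\psi=t\,(\|M\|^2-E_t\zeta).$$
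Since $|\zeta|\le\|M\|^2$, the divergence of the tilted law is at most $tE_t\psi\le2\|M\|^2/(d-1)$. Moreover, $\operatorname{Lip}\zeta\le2|M|\,\|M\|$ and $E_0\zeta=\|M\|^2/d\ge0$. By (6), $E_t\zeta\ge-K|M|\,\|M\|^2/d$. Integration in $t$ gives
$$\log Ee^\psi\le\frac{\|M\|^2}{2(d-1)}\big(1+\min(1,K|M|/d)\big).\tag{9}$$
The same bound holds on $O(d)$, by treating its two components separately.

Apply (9), with $d=l-r$, to the last $l-r$ columns of $U\in O(l)$, given the others. Then apply (8) to columns $r,r-1,\dots,1$, each given its predecessors. The logarithm of the integral is at most
$$\frac{l^2}{l-r-1}\Big[\sum_{i\le r}j(y_i)+\big(1+\min(1,Ky_{r+1})\big)\sum_{i>r}\frac{y_i^2}2\Big].$$
Now use (7). ∎

For $0\le\gamma<1$ and $s\ge0$, define
$$\ell_\gamma(D)=\frac1D-1+\frac{\log(\gamma^2+(1-\gamma^2)D)}{1-\gamma^2},\qquad\Psi_\gamma(s)=\min_{D>0}\Big[\frac sD+\ell_\gamma(D)\Big].$$
The minimizer is the unique solution $D\ge1$ of
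$$1+s=\frac{D^2}{\gamma^2+(1-\gamma^2)D}.\tag{10}$$
Hence $\Psi_\gamma(0)=0$ and $0\le\Psi_\gamma'\le1$. The function $\Psi_0(s)=\log(1+s)$ is the one that governs Gaussian filtering. Under limited memory, $\Psi_\gamma$ takes its place.

**Lemma 4.** *In every auxiliary experiment with $\varphi(z)=\gamma z-1$, the lower limit of the cost is at least*
$$\operatorname{tr}\Psi_\gamma(\Sigma)\quad\text{if }0<\gamma<1,\qquad(1-\gamma^{-2})\operatorname{tr}\Sigma+\gamma^{-2}\operatorname{tr}\Psi_{1/\gamma}(\Sigma)\quad\text{if }\gamma>1.$$

*Proof.* Perform $k$ runs one after another, with the same $U$ and otherwise independently. Unless stated otherwise, integrals extend over $[0,kT]$. Let $\bar f(t)\in\mathbb R^n$ equal $f$ in its $a$-th block during run $a$, and $0$ in the other blocks. Put
$$\xi=\gamma X/\sqrt l,\qquad u=(\xi,\bar f)\in\mathbb R^{l+n},\qquad\Gamma=\big(U,\ \Xi_1/\sqrt l,\dots,\Xi_k/\sqrt l\big).$$
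Then $R/\sqrt l=\Gamma u-\xi/\gamma$, and we observe
$$dZ=l^{-1/2}(dY+X\,dt)=\Gamma u\,dt+l^{-1/2}dW.$$
By Lemma 2, $E\int|\Gamma u|^2=E\int|u|^2+o(k)$. With $\beta=\min(\gamma,1/\gamma)$ and $\tau=1-\beta^2$, it follows that
$$k\cdot\text{cost}=k\operatorname{tr}\Sigma+\frac{\mathcal J}{\beta\gamma}+o(k),\qquad\mathcal J=E\int\big[(1+\beta^2)|\xi|^2-2\beta(\xi,\Gamma u)\big]dt.$$
Both assertions therefore reduce to
$$\liminf\,(\mathcal J/k+\operatorname{tr}\Sigma)\ge\tau\operatorname{tr}\Sigma+\beta^2\operatorname{tr}\Psi_\beta(\Sigma).\tag{11}$$

*Step 1: the Gaussian filter is nearly correct.* Define the processes
$$A=\int_0^tuu^*ds,\quad P=(I+A)^{-1},\quad N=l^{-1/2}\int_0^tdW\,u^*,\quad F=\int_0^tdZ\,u^*=\Gamma A+N,\quad H=FP.$$
We have $\operatorname{tr}A\le Kk$, and so $E\|N\|^4\le Kk^2$ by the Burkholder inequality. At time $kT$, the lower $n\times n$ block of $A$ is $\bar\Sigma=\operatorname{diag}(\Sigma,\dots,\Sigma)$.

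Let $\bar\Gamma$ be the conditional mean of $\Gamma$ given the randomization and the observations so far. Put $b=(\bar\Gamma-H)u$ and $w=Pu$. With $\nu$ the innovation Wiener process,
$$dP=-ww^*dt,\qquad dH=d\zeta\,w^*,\qquad d\zeta=dZ-Hu\,dt=b\,dt+l^{-1/2}d\nu.$$
We claim that
$$E\int|b|^2dt=o(k).\tag{12}$$

Replace $U$ by a matrix with independent $N(0,1/l)$ entries. In this second model the conditional mean of $\Gamma$ is exactly $H$. So $\frac l2E\int|b|^2$ is the divergence of the true law of the data from their law in the second model. The divergence can only increase if $\Xi_1,\dots,\Xi_k$ are revealed.

Once they are revealed, the likelihood of a matrix $M$ in place of $U$ is
$$\exp\big(l\operatorname{tr}M^*F_0-\tfrac l2\operatorname{tr}MA_0M^*\big),\qquad A_0=\int\xi\xi^*dt,\quad F_0=UA_0+l^{-1/2}\int dW\,\xi^*.$$
Its Gaussian average is $\exp(lq-\frac l2\operatorname{tr}A_0)$, with $q=q(F_0,A_0)$ as in Lemma 3. Its average over $\mathcal U$ is at most
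$$\mu(\mathcal U)^{-1}e^{-\frac l2\operatorname{tr}A_0}\int e^{\,l\operatorname{tr}M^*F_0}d\mu(M).$$
Since $q\le\frac32\operatorname{tr}A_0+\|N\|^2$, we have $Eq^2\le Kk^2$. Lemma 3 with $r=\lceil\sqrt{kl}\,\rceil$ bounds the divergence by $-\log\mu(\mathcal U)+Kkl(k/l)^{1/4}=o(kl)$. This proves (12).

*Step 2: a trace bound.* We show that, at time $kT$,
$$E\|FP^{1/2}\|^2\le E\operatorname{tr}A+o(k).\tag{13}$$
Let $\Pi$ be the spectral projector of $A$ for the eigenvalues exceeding $L_0\ge1$. Its rank is at most $Kk/L_0$. The last $n$ rows of $A^{1/2}$ have operator norm $|\Sigma|^{1/2}$, and $U$ is orthogonal. Hence
$$\|FP^{1/2}\Pi\|\le\|A^{1/2}\Pi\|+K|\Gamma|\sqrt{k/L_0}+\|N\|/\sqrt{L_0}.$$
As $E|\Gamma|^2\le K$, this gives
$$E\|FP^{1/2}\Pi\|^2\le E\operatorname{tr}A\Pi+Kk/\sqrt{L_0}.\tag{14}$$

For the remaining part, write $H=H_0+\int bw^*dt$, where $H_0=l^{-1/2}\int d\nu\,w^*$. Since $\int ww^*dt\preceq I$, we have $E\|H-H_0\|^2\le E\int|b|^2=o(k)$. The process $\Delta=H_0^*H_0+P-I$ is a martingale starting from $0$, and
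$$E\|\Delta\|^2\le\frac4lE\int\|H_0\|^2|w|^2dt\le\frac{Kk^2}l=o(k).$$
Moreover,
$$\|H_0P^{-1/2}(I-\Pi)\|^2=\operatorname{tr}A(I-\Pi)+\operatorname{tr}\Delta+\operatorname{tr}\Delta[A(I-\Pi)-\Pi],$$
and $\|A(I-\Pi)-\Pi\|^2\le L_0\operatorname{tr}A$. Since $FP^{1/2}=HP^{-1/2}$, we obtain for fixed $L_0$
$$E\|FP^{1/2}(I-\Pi)\|^2\le E\operatorname{tr}A(I-\Pi)+o(k).$$
Add (14) and let $L_0\to\infty$ to get (13).

*Step 3: two constraints on the filter.* Append $n$ zero rows to $H$ and to $\zeta$, and let $J$ project onto the first $l$ coordinates. Put
$$C=(\beta I-H)P^{-1}(\beta I-H)^*,\qquad C+\tau I=\begin{pmatrix}C_1&C_{12}\\C_{12}^*&C_2\end{pmatrix}.$$
At time $kT$ we have $C_2=I+\beta^2\bar\Sigma$ and
$$\operatorname{tr}(C_1-I)=\beta^2\int|\xi|^2dt-2\beta\int(\xi,dZ)+\|FP^{1/2}\|^2.$$
By (13),
$$E\operatorname{tr}(C_1-I)\le\mathcal J+k\operatorname{tr}\Sigma+o(k).\tag{15}$$

With $m=(\beta I-H)u$ and $\sigma=(Pu,u)$, Itô's formula gives
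$$dC=-(d\zeta\,m^*+m\,d\zeta^*)+(mm^*+l^{-1}\sigma J)\,dt.$$
For $0<z\le\tau$, put $G=G_z=(C+zI)^{-1}$ and $c_z=l^{-1}\operatorname{tr}JG$. Since $mm^*\preceq\sigma C$, we have $(Gm,m)\le\sigma$ and $|Gm|^2\le\sigma/z$. Also $\int\sigma\,dt\le Kk$. Again by Itô's formula,
$$\begin{aligned}dG={}&G(d\zeta\,m^*+m\,d\zeta^*)G+(c_z-1)\,Gmm^*G\,dt\\&-l^{-1}\big(\sigma-(Gm,m)\big)GJG\,dt+l^{-1}G(JGmm^*+mm^*GJ)G\,dt,\end{aligned}\tag{16}$$
$$d\log\det(C+zI)=-2(Gm,d\zeta)+\big[\sigma+(c_z-1)\big(\sigma-(Gm,m)\big)-l^{-1}|JGm|^2\big]dt.\tag{17}$$

By (12), $E\int|b|\sqrt\sigma\,dt=o(k)$. So the drift part of $d\zeta$ contributes $o(k)$ in mean to (17), and $o(k)$ in mean trace norm to (16). The explicit $dt$-terms of (16) have trace norm at most $K\sigma$. The martingale part of $\operatorname{tr}JG$ has quadratic variation at most $Kk/l$. Hence
$$E\sup_t|c_z-(\beta^2+z)^{-1}|\le Kk/l\to0.\tag{18}$$

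Take $z=\tau$, so that $\beta^2+z=1$, and consider the lower $n\times n$ block $G_{22}$. In this block, the explicit $dt$-terms of (16) have trace norm at most $K\sigma(|c_\tau-1|+n/l)$. The martingale part has mean squared Hilbert–Schmidt norm at most $Knk/l$, and hence mean trace norm at most $Kn\sqrt{k/l}$. Thus, at time $kT$,
$$E\|(G_\tau)_{22}-I\|_1=o(k).\tag{19}$$

Now fix $z<\tau$, and put $\tau'=\tau-z$ and $\beta'^2=\beta^2+z=1-\tau'$. Subtract (17) for $\tau$ from (17) for $z$. The terms $\sigma\,dt$ cancel. Since $\beta'^{-2}>1$ and $0\le\sigma-(Gm,m)\le\sigma$, (18) gives
$$E\log\det\frac{I-\tau'G_\tau}{\beta'^2}\ge-o(k).\tag{20}$$

*Step 4: a matrix inequality.* All matrices are now taken at time $kT$. Let
$$Q=C_2-C_{12}^*C_1^{-1}C_{12}=((G_\tau)_{22})^{-1}.$$
We have $\tau I\preceq Q\preceq C_2\preceq KI$, so $E\|Q-I\|_1=o(k)$ by (19). Put
$$\Sigma'=C_1^{-1/2}C_{12}(Q-\tau'I)^{-1}C_{12}^*C_1^{-1/2},\qquad\Theta=(I+\Sigma')^{-1/2}C_1(I+\Sigma')^{-1/2}.$$
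If $\tau'I$ is subtracted from the block $C_2$ of $C+\tau I$, the upper block of the inverse becomes $C_1^{-1/2}(I+\Sigma')C_1^{-1/2}$. This matrix is similar to $\Theta^{-1}$. Subtracting $\tau'I$ from $C_1$ as well leaves the positive definite matrix $C+zI$. Therefore $\Theta\succ\tau'I$ and
$$\det(I-\tau'G_\tau)=\det(I-\tau'Q^{-1})\,\det(I-\tau'\Theta^{-1}).$$
By (19) and (20), this implies
$$E\operatorname{tr}\chi(\Theta)\le o(k),\qquad\text{where }\ \chi(y)=-\frac{\beta'^2}{\tau'}\log\frac{1-\tau'/y}{\beta'^2}.\tag{21}$$

The function $\chi$ is convex on $(\tau',\infty)$. The substitution $y=\tau'+\beta'^2/D$ gives
$$(1+s)y-1+\chi(y)=\tau's+\beta'^2\Big[\frac sD+\ell_{\beta'}(D)\Big]\ge\tau's+\beta'^2\Psi_{\beta'}(s)=:h(s).$$
We have $\operatorname{tr}C_1=\operatorname{tr}(I+\Sigma')\Theta$. Work in an eigenbasis of $\Sigma'$ and apply the last inequality to the diagonal entries of $\Theta$. By the convexity of $\chi$,
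$$\operatorname{tr}(C_1-I)+\operatorname{tr}\chi(\Theta)\ge\operatorname{tr}h(\Sigma').\tag{22}$$

The nonzero eigenvalues of $\Sigma'$ are those of $(Q-\tau'I)^{-1/2}(C_2-Q)(Q-\tau'I)^{-1/2}$. This matrix differs from $(\beta/\beta')^2\bar\Sigma$ by at most $K\|Q-I\|_1$ in trace norm. As $h$ is Lipschitz and $h(0)=0$, Lidskii's inequality gives
$$E\operatorname{tr}h(\Sigma')=k\operatorname{tr}h\big((\beta/\beta')^2\Sigma\big)+o(k).$$
Combine this with (15), (21) and (22). Letting $l\to\infty$ and then $z\to0$, we obtain (11). ∎

**Proof of Theorem 2.** For $\gamma>1$, Lemmas 1 and 4 with a trapezoidal $f$ give $\liminf\mathcal R_l\ge(1-\gamma^{-2})\rho^2$, which proves the assertion.

Let $\gamma<1$. Put $\epsilon=1-\gamma^2$, $\kappa=\kappa(\gamma)$, and
$$\omega_0=(v^2/\kappa)^{1/3},\qquad D_0(\omega)=\max(1,\omega_0^2/\omega^2).$$
Let $s_0(\omega)$ correspond to $D_0(\omega)$ by (10). From
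$$\int_0^1\frac{dx}{\gamma^2x^2+\epsilon}=\frac{\arcsin\gamma}{\gamma\sqrt\epsilon}$$
and an integration by parts, we get
$$\frac1\pi\int_0^\infty\omega^2s_0\,d\omega=\kappa\omega_0^3=v^2,\qquad\frac1\pi\int_0^\infty\ell_\gamma(D_0)\,d\omega=2\kappa\omega_0.$$
Consequently,
$$\frac1\pi\int_0^\infty\Psi_\gamma(s_0)\,d\omega=\frac{v^2}{\omega_0^2}+2\kappa\omega_0=3(\kappa v)^{2/3}.\tag{23}$$

*Lower bound.* Let $0\le s\le s_0$ be continuous, with compact support in $(0,\infty)$. With $\omega_i=2\pi i/T$, let $f_0$ have the components
$$\sqrt{2s(\omega_i)/T}\,\cos\omega_it,\qquad\sqrt{2s(\omega_i)/T}\,\sin\omega_it,\qquad 0<\omega_i\le\omega_0.$$
The matrix $\int_0^Tf_0f_0^*dt$ has the eigenvalues $s(\omega_i)$, each twice. The quantities $|f_0|^2$ and $|\dot f_0|^2$ are constant in $t$. As $T\to\infty$, they tend to $\pi^{-1}\int s$ and to $\pi^{-1}\int\omega^2s<v^2$.

Put $f=f_0\cdot\min(1,t/\sqrt T,(T-t)/\sqrt T)$. This changes $\int ff^*$ by $O(\sqrt T)$ in trace norm. For large $\rho$ and $T$, the function $f$ meets the conditions of Lemma 1. Applying Lemmas 1 and 4 and letting $T\to\infty$, we get
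$$\liminf\mathcal R_l\ge\frac1\pi\int_0^\infty\Psi_\gamma(s)\,d\omega$$
for all large $\rho$. Now let $s\uparrow s_0$ and use (23).

*Upper bound.* Let $D(\omega)=1+\psi(\omega)/\omega^2$, where $\psi$ is even, rational, and bounded away from $0$ and $\infty$ on the real line. Spectral factorization gives a real rational function $\Phi$ with $\Phi(\infty)=0$ and
$$|1+\epsilon\Phi(i\omega)|^2=\gamma^2+\epsilon D(\omega).$$
It can be chosen so that, in the closed right half-plane, $1+\epsilon\Phi$ has no zeros and only a simple pole at $0$. By the maximum principle, $|1+\epsilon\Phi|\ge1$ there. Hence, in that half-plane,
$$|1+\Phi|^2-\gamma^2|\Phi|^2=\big(|1+\epsilon\Phi|^2-\gamma^2\big)/\epsilon\ge1,$$
and on the imaginary axis this expression equals $D$. So $\mathcal T=\Phi/(1+\Phi)$ is stable, and $\sup\gamma|\mathcal T|<1$.

Obtain $X$ by passing each coordinate of $dY$ through the filter with transfer function $\Phi$. This takes a fixed number of vectors. In terms of transfer functions,
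$$R=\mathcal Sg+(\mathcal S-I)\dot W,\qquad\mathcal S=(1-\mathcal T)\sum_{j\ge0}(\gamma\mathcal TU)^j.$$
For $j\ne0$, $EU^j$ is a multiple of $I$ that tends to $0$, since the eigenvalues of $U$ equidistribute. Therefore, uniformly on the imaginary axis,
$$E\,\mathcal S^*\mathcal S=(1+o(1))\frac{|1-\mathcal T|^2}{1-\gamma^2|\mathcal T|^2}\,I=\frac{1+o(1)}D\,I.$$
Likewise $l^{-1}E\|\mathcal S-I\|^2\to D^{-1}-1+2\operatorname{Re}\mathcal T$, with the integrable majorant $K|\mathcal T|^2$.

The function $\mathcal T-\epsilon^{-1}\log(1+\epsilon\Phi)$ is analytic in the open right half-plane. It decays quadratically at infinity and has only a logarithmic singularity at $0$. Its integral along the imaginary axis therefore vanishes. So the noise contributes, in the limit, at most $\pi^{-1}\int_0^\infty\ell_\gamma(D)\,d\omega$ to the risk.

For the trend, extend $g|_{[0,T]}$ linearly to zero on both sides, within the speed bound, and call the result $g_1$. By Plancherel's formula,
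$$E\int|\mathcal Sg_1|^2dt\le(1+o(1))\,lv^2\,(T+2\rho/v)\,\sup_\omega\frac1{\omega^2D}.$$
On $[0,T]$, the actual response to $g$ differs from $\mathcal Sg_1$ by $\mathcal S(g_11_{t<0})$. The squared $L^2$-norm of this difference is at most $Kl$, uniformly in $T$. For large $T$, the limiting risk thus exceeds
$$v^2\sup_\omega\frac1{\omega^2D}+\frac1\pi\int_0^\infty\ell_\gamma(D)\,d\omega\tag{24}$$
by an arbitrarily small amount, if at all.

Let $\psi$ tend to $(\omega_0^2-\omega^2)_+$ uniformly from above. This is possible with polynomials in $(1+\omega^2)^{-1}$. Then $D\ge D_0$, and (24) tends to (23) by dominated convergence. Rounding completes the proof of the limit.

*The Robbins–Monro procedure.* The recursion $dX=a\,dY$ has $\Phi(z)=a/z$, which corresponds to $\psi=\epsilon a^2$. For it, (24) equals
$$\frac{v^2}{\epsilon a^2}+a\Big(1-\frac{\sqrt\epsilon}2\Big).$$
The minimum over $a$ is $3(\kappa_1v)^{2/3}$, where $\kappa_1=1/(2\sqrt\epsilon)-1/4$. Clearly $\kappa_1/\kappa\to1$ as $\gamma\to1$. With $\gamma=\sin\vartheta$,
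$$\frac{3\pi}8\kappa-\kappa_1=\frac{3\vartheta-(4-\cos\vartheta)\sin\vartheta}{8\sin\vartheta\cos\vartheta}\ge0,$$
because the numerator vanishes at $0$ and has the derivative $2(1-\cos\vartheta)^2$. ∎

**Proof of Theorem 3.** For the lower bound, reveal $B$. The substitution $X\mapsto-BX$ reduces the problem to $B=-I$. The cost in an auxiliary experiment is then at least that of the Kalman filter, namely
$$\int_0^Tf^*\Big(I+\int_0^tff^*\Big)^{-1}f\,dt=\log\det(I+\Sigma)=\operatorname{tr}\Psi_0(\Sigma).$$
Now $c(U)$ does not depend on $U$, so the sets in (2) are empty for large $l$. Lemma 1 thus holds with no restriction on $S_l$. The lower-bound argument for Theorem 2 applies with $\gamma=0$.

For the upper bound, spend the interval $[0,1]$ observing at a large multiple of each coordinate vector, for time $1/l$ each. If the multiple is large enough, this determines $B$ within $\eta$ in operator norm, with probability at least $1-\eta$. The cost is finite and does not affect the long-run average. Store the nearest point $\hat B$ of an $\eta$-net, in operator norm, of the set $\{|B|,|B^{-1}|\le L\}$. This takes $O(l^2)$ bits.

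Then apply $-\hat B^{-1}$ to the output of the filter constructed above for $\gamma=0$, with restarts and rounding. When the estimate succeeds, $|B\hat B^{-1}-I|\le K\eta$. When it fails, $|B\hat B^{-1}|\le L^2$ still holds. By Gronwall's inequality, for fixed $T$, the expected cost per interval tends to that for $B=-I$ as $\eta\to0$, uniformly in $l,B,g$. The assertion follows from (23) and (24) with $\gamma=0$. ∎

Several devices used above have antecedents. Removing stored advice by repeating an experiment is a method of complexity theory (see [1]). Bounding the growth of the overlap with a hidden direction, as in Lemma 2, follows an idea of [15]. Lemma 3 is related to the low-rank asymptotics of spherical integrals [6]. The least favourable trend is chosen in the manner of Pinsker [13], and the constant of Theorem 3 is an instance of the relation between filtering and channel capacity [4], [12].
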